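# Polymatrix Markov Games with Switching Control: Approximate Nash Equilibria at Long Horizons without the Zero-Sum Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogiannis and Panageas (2023) compute approximate Nash equilibria of Markov games with polymatrix rewards and one controller per state. They need the rewards to sum to zero, and their running time is polynomial in the horizon $H$, which can be exponential in the input length. We address both restrictions, for players who observe past actions and may condition on them.

For *general-sum* games with $n$ players, $S$ states and rewards in $[-1,1]$, we compute in time polynomial in $H$ and the input length a profile from which no player can gain more than $O(\sqrt{H\log n})$ in total. For time-homogeneous games we also compute:

- a profile with total error $O(nS)$, for any given discount factor;
- one finite automaton whose total error stays bounded over all horizons;
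- in the zero-sum case, a profile with error $\epsilon$ per step, for any $\epsilon$ and any horizon or discount factor given in binary.

These three algorithms take time quasi-polynomial in the input length and polynomial in $1/\epsilon$. They take polynomial time if there is a single controller, or given an oracle for two-player zero-sum games. The equilibria use threats and need not be subgame perfect.

## 1 Introduction

Markov games (Shapley, 1953) are the standard model of multi-agent reinforcement learning. Their Nash equilibria are hard to approximate even with one state and one step (Chen et al., 2009), so efficient algorithms have been sought for structured classes.

Kalogiannis and Panageas (2023) identified one such class. Rewards are sums of pairwise interactions, they add up to zero, and at each state one player controls the transition. In these games the marginals of a Markov coarse-correlated equilibrium form a Nash equilibrium, which gives an algorithm polynomial in the horizon. The authors ask which other classes that mix competition and coordination are tractable.

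Two limitations stand out. The first is the zero-sum assumption, which excludes most networks with coordination edges. The second is that the algorithm is only pseudo-polynomial. For a discount factor $\gamma$ it unrolls about $1/(1-\gamma)$ steps, and it says nothing about average rewards. This leads to our question:

> *Is a long horizon an obstacle to computing Nash equilibria in these games, or can it take the place of the zero-sum assumption?* $\quad(\star)$

**Our results.** We keep polymatrix rewards and switching control, and allow policies to depend on past states and actions. We assume no mediator, communication, shared randomness or ergodicity. In discounted games we write $H=1/(1-\gamma)$.

| Horizon | Rewards | Total gain from a deviation | Time | Result |
|---|---|---|---|---|
| finite, data given per step | general-sum | $O(\sqrt{H\log n})$ | polynomial | Theorem 3.1 |
| discounted | general-sum | $O(\min\{nS,\sqrt{H\log n}\})$ | horizon-free | Theorem 3.2 |
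| finite, in binary, $H=\Omega(\epsilon^{-2}\log n)$ | general-sum | $\epsilon H$ | horizon-free | Theorem 3.3 |
| any finite or discounted | zero-sum | $\epsilon H$ | horizon-free | Corollary 3.1 |
| all finite horizons at once | general-sum | a constant depending on the game | horizon-free | Theorem 3.4 |

The last four rows concern time-homogeneous games. *Horizon-free* means polynomial time apart from calls to a solver for discounted two-player zero-sum games. It implies quasi-polynomial time in general and polynomial time with a single controller (Proposition 2.1).

Thus a long horizon does replace the zero-sum assumption: error $\epsilon$ per step is tractable once $H$ exceeds a constant times $\epsilon^{-2}\log n$. The price is that our policies are not Markov and their total error is not arbitrarily small. The earlier algorithm has both of these properties for zero-sum games. For general-sum games, obtaining either one is PPAD-hard (Proposition 3.1).

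**Technical overview.** Polymatrix rewards make independent opponents as good at punishing a player as a correlated coalition. Each player's security value is therefore the value of a two-player zero-sum game. If everyone follows her own security strategy, everyone earns at least that value. These strategies are mixed, however, so departures from them cannot be detected.

Under switching control, the outcome of a player's *own* randomization changes her security account by at most $4$, even though another player's move can change it by $\Theta(H)$. We can therefore replace all randomization by a deterministic schedule that balances $n$ bounded sequences, and enforce the schedule by threats.

The construction needs only lower and upper certificates for the security values. For a horizon given in binary, we obtain certificates for all $H$ steps from $O(1/\epsilon^2)$ discounted games per player.

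### 1.1 Importance of long horizons

Agents on a network often act much more frequently than the network changes. The horizon is then large, and the natural measure of accuracy is reward per step. Some transitions may also be irreversible, so that one move affects the whole future and no mixing assumption applies. Our results cover this regime.

The class is broad. It contains every two-player general-sum switching-control game. It also contains two-team polymatrix games, whose one-shot version is PPAD-hard (Anagnostides et al., 2026; Bernasconi et al., 2026).

### 1.2 Related work

Zero-sum polymatrix games are solved by linear programming (Cai et al., 2016). Their Markov versions were introduced by Kalogiannis and Panageas (2023) and Park et al. (2023), whose algorithms for general networks unroll the horizon. Stationary perfect equilibria are PPAD-hard to approximate in that class (Park et al., 2023). The same holds in general-sum turn-based games (Daskalakis et al., 2023) and single-controller games (Farina et al., 2026).

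Threats were used algorithmically by Littman and Stone (2005) for two-player repeated games, and by Munoz de Cote and Littman (2008) for two-player repeated stochastic games. For three players with unrestricted rewards, even repeated games are PPAD-hard (Borgs et al., 2010).

The closest constructions are the average-reward equilibria of Thuijsman and Raghavan (1997) and Flesch et al. (2007). These cover perfect information, two-player switching control and additive transitions. We take from them the idea of combining security strategies with threats. To our knowledge, the error bounds at finite and discounted horizons, and the complexity bounds for any number of players, are new.

We also use several classical ideas:

- replacing public randomness by a schedule (Fudenberg and Maskin, 1991);
- potential-based approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006);
- approximating iterates of an operator by its resolvents (Crandall and Liggett, 1971);
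- invariant half-lines (Kohlberg, 1980).

The zero-sum solver in Appendix A adapts the recursion behind the quasi-polynomial algorithms of OpenAI (2026a,b) for mean-payoff games. We claim no novelty for that recursion, and prove it because we need simultaneous moves. A recent preprint (arXiv:2612.28612) announces polynomial-time approximation of the values of concurrent stochastic games. We do not rely on it. If it applies to discount factors and accuracies given in binary, then all our algorithms run in polynomial time, by Proposition 2.1(iii).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and put $\nu=\lceil\log_2 n\rceil$. The norm $\|\cdot\|$ is the maximum norm. Inequalities, maxima and minima of vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. All data are rational, $L$ is the input length, and $1/\epsilon$ is a positive integer.

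### 2.1 Markov games

A Markov game has players $[n]$, a set of $S$ states, and finite action sets $\mathcal A_k$. At step $h$ and state $s$, the players simultaneously choose $a=(a_1,\dots,a_n)$. Player $k$ receives $r_{k,h}(s,a)\in[-1,1]$, and the next state is drawn from $P_h(s,a)$. Her value is
$$V_k=\mathbb E\sum_h\gamma^{h-1}r_{k,h}(s_h,a_h).$$

In a *finite-horizon* game, $\gamma=1$ and $h\le H$. In a *discounted* game, $0<\gamma<1$, play never ends, and $H=1/(1-\gamma)$. A game is *time-homogeneous* if its data do not depend on $h$. Discounted games are always taken to be time-homogeneous.

**Policies.** A policy maps the history of states and joint actions to a mixed action. Given the history, the players randomize independently.

Our algorithms output a profile as an *automaton*. This is a memory of polynomially many bits, updated deterministically from the public history, together with a map from memory and state to mixed actions. Both maps are computable in polynomial time.

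**Definition 2.1 (NE).** A profile is a $\delta$-*NE* if, from every initial state, no player can raise her value by more than $\delta$ by switching to any other policy.

Values have magnitude up to $H$, so an $\epsilon H$-NE has error $\epsilon$ per step.

### 2.2 Our setting

Except in Proposition 3.1(a), we make two assumptions.

**Assumption 1 (Polymatrix rewards).** $r_{k,h}(s,a)=\sum_{j\ne k}r_{kj,h}(s,a_k,a_j)$, with each $r_{kj,h}$ taking values in $[-1,1]$.

**Assumption 2 (Switching control).** Each state $s$ has a controller $c=c(s)$, and $P_h(s,a)$ depends on $a$ only through $a_c$.

The game is *zero-sum* if $\sum_k r_{k,h}\equiv0$. It has a *single controller* if $c(s)$ does not depend on $s$.

**The security operator.** Fix a step and drop its index. For $w\in\mathbb R^S$ define
$$Q_k^w(s,a)=r_k(s,a)+P(s,a_c)\cdot w,\qquad (T_kw)(s)=\max_{x\in\Delta(\mathcal A_k)}\ \min_{a_{-k}}\ Q_k^w(s,x,a_{-k}).$$
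The operator $T_k$ is monotone and satisfies $T_k(w+t)=T_kw+t$ for scalars $t$. Hence it is nonexpansive. Also $\|T_k0\|\le1$.

For a time-homogeneous game, the problem $\mathrm{SEC}$ is the following. Given $k$, $\beta\in(0,1)$, $b\in\mathbb Q^S$ and $\rho>0$, approximate within $\rho$ the fixed point of the contraction $v\mapsto T_k(\beta v+b)$.

**Definition 2.2.** An algorithm is *horizon-free* if it runs in time $\mathrm{poly}(L,1/\epsilon)$ given an oracle for $\mathrm{SEC}$, and in every call $1/(1-\beta)$, $\|b\|$ and $1/\rho$ are at most $2^{\mathrm{poly}(L)}$. Here $H$ or $\gamma$ is written in binary, and $\epsilon$ is omitted if there is no accuracy parameter.

**Proposition 2.1.** *A horizon-free algorithm can be implemented*

*(i) in time $L^{O(\log 2S)}\cdot\mathrm{poly}(1/\epsilon)$;*

*(ii) in time $\mathrm{poly}(L,1/\epsilon)$ if there is a single controller;*

*(iii) in time $\mathrm{poly}(L,1/\epsilon)$ given an oracle that approximates the values of explicit two-player zero-sum discounted switching-control games, with discount factor and accuracy in binary.*

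The proof is in Appendix A.

## 3 Main results

### 3.1 Warm-up: a single stage

Fix a step, a state, a player $k$ and a vector $w$. Write $Q=Q_k^w(s,\cdot)$ and suppress $s$ elsewhere. A *security action* is a mixed action $\sigma_k$ attaining $(T_kw)(s)$. The *luck* of player $k$ at a joint action $a$ is
$$\xi_k(a)=Q(a)-Q(\sigma_k,a_{-k}).$$

**Lemma 3.1.** *One can compute in polynomial time a security action $\sigma_k$ and independent mixed actions $y_{-k}$ such that, for all $a$,*
$$Q(a_k,y_{-k})\le (T_kw)(s)\le Q(\sigma_k,a_{-k}).$$
*For every security action, $\xi_k(a)\le4$ for all $a$, and $\xi_k(a)\ge-4$ whenever $a_k\in\operatorname{supp}\sigma_k$.*

**Proof.** By Assumptions 1 and 2, $Q(x,y_{-k})$ is affine in $x$ and jointly affine in $(y_j)_{j\neq k}$. The minimax theorem therefore applies on the product of simplices. If $c=k$, the value is
$$\min\Big\{z:\ z\ge\sum_{j\ne k}r_{kj}(a,y_j)+P(a)\cdot w\ \ \forall a\in\mathcal A_k,\ \ y_j\in\Delta(\mathcal A_j)\Big\}.\tag{1}$$
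If $c\ne k$, it is
$$\max\Big\{\sum_{j\ne k}z_j:\ z_j\le r_{kj}(x,a)+\mathbf 1[j=c]\,P(a)\cdot w\ \ \forall j\ne k,\ a\in\mathcal A_j,\ \ x\in\Delta(\mathcal A_k)\Big\}.\tag{2}$$
These programs and their duals give $\sigma_k$ and $y_{-k}$.

If $c\neq k$, the transition term cancels in $\xi_k$, so $|\xi_k|\le2$. Suppose $c=k$, and put $q(a)=P(a)\cdot w$. An action with $q(a)<\max q-2$ is strictly dominated by a maximizer of $q$, so it lies outside the support of $\sigma_k$. Thus $q(a_k)-q(\sigma_k)$ is always at most $2$, and it is at least $-2$ on the support. The rewards contribute at most $2$ in absolute value. ∎

The bounds on the luck do not depend on the size of $w$.

### 3.2 General-sum games with a finite horizon

**Definition 3.1.** *Certificates with gap $G\ge0$* are uniformly bounded vectors $\ell_{k,h},u_{k,h}\in\mathbb R^S$ such that
$$\ell_{k,h}\le T_{k,h}(\gamma\ell_{k,h+1}),\qquad u_{k,h}\ge T_{k,h}(\gamma u_{k,h+1}),\qquad u_{k,h}\le\ell_{k,h}+G.$$
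For a finite horizon, the last inequality is also required at $h=H+1$, together with $\ell_{k,H+1}\le0\le u_{k,H+1}$.

Given certificates, choose security actions $\sigma_{k,h}(s)$ for $w=\gamma\ell_{k,h+1}$. A *schedule* selects, as a deterministic function of $s_1,\dots,s_h$, a joint action
$$a_h\in\prod_k\operatorname{supp}\sigma_{k,h}(s_h).$$
Let $\xi_{k,h}$ be the luck of player $k$ at $a_h$. The schedule has *deficit at most $D\ge 0$* if
$$\sum_{h\ge\tau}\gamma^{h-\tau}\xi_{k,h}\ge-D$$
for every $k$, every $\tau$ and every sequence of states.

In the *trigger profile*, everyone follows the schedule until some player $k$ departs from it, with ties broken by least index. At every later step $h$, the others play the actions $y_{-k}$ of Lemma 3.1 for $w=\gamma u_{k,h+1}$, and $k$ plays a fixed action.

**Lemma 3.2.** *The trigger profile is a $(G+D+4)$-NE.*

**Proof.** Fix $k$, and write $Q_h=Q_{k,h}^{\gamma\ell_{k,h+1}}(s_h,\cdot)$. Consider a history that reaches step $\tau$ with no departure, and put
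$$q=Q_\tau(\sigma_{k,\tau}(s_\tau),a_{\tau,-k}).$$

*Conforming.* At each step, $r_{k,h}=Q_h(a_h)-\gamma\,\mathbb E[\ell_{k,h+1}(s_{h+1})\mid s_h,a_h]$. Summing, the value of conforming from step $\tau$ onward is
$$Q_\tau(a_\tau)+\mathbb E\sum_{h>\tau}\gamma^{h-\tau}\big(Q_h(a_h)-\ell_{k,h}(s_h)\big)-\mathbb E\,\ell_{k,H+1}(s_{H+1}).$$
The last term is absent in the discounted case and contributes a nonnegative amount otherwise. The first term equals $q+\xi_{k,\tau}$. By Lemma 3.1 and the lower certificate, $Q_h(a_h)-\ell_{k,h}(s_h)\ge\xi_{k,h}$. So conforming is worth at least $q-D$.

*Departing.* Once $k$ is being punished, each of her actions satisfies $r_{k,h}+\gamma P_h\cdot u_{k,h+1}\le u_{k,h}(s_h)$ in expectation. Telescoping shows that no policy earns her more than $u_{k,h}(s_h)$ from step $h$ onward. Departing to $a'$ at step $\tau$ is therefore worth at most
$$Q_\tau(a',a_{\tau,-k})+G\le q+4+G.$$

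Now take any policy of player $k$, and couple its play with conforming play up to the first departure. Conditional on the history at that time, her gain is at most $G+D+4$. If she never departs, it is zero. ∎

**Lemma 3.3 (Balancing).** *For any $N$ consecutive steps there is a schedule under which every player's luck, summed over any interval of those steps, has absolute value at most $16\sqrt{\nu N}+1$. It stores $O(n\log(nN))$ bits and takes polynomial time per step, given the certificates and security actions.*

**Proof.** Let $p=2\nu$. Keep a vector $Z\in\mathbb R^n$, initially zero. At each step choose $a$ in the product of the supports so that
$$\sum_k Z_k^{p-1}\xi_k(a)\le0.\tag{3}$$
The left side has mean zero under $\prod_k\sigma_k$. It is a sum of terms that each involve at most two players, so the method of conditional expectations finds such an $a$ in polynomial time. Then replace $Z$ by $Z+\xi(a)$, rounding each coordinate toward zero to a multiple of $1/N$.

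For $p\ge2$, the function $f=\|\cdot\|_p^2$ satisfies the standard smoothness inequality
$$f(Z+\xi)\le f(Z)+\nabla f(Z)\cdot\xi+(p-1)f(\xi).$$
Since $p$ is even, (3) makes the middle term nonpositive. By Lemma 3.1, $f(\xi)\le16n^{2/p}\le32$. Rounding does not increase $f$. Hence $\|Z\|^2\le f(Z)\le64\nu N$ throughout.

The luck over an interval is a difference of two values of $Z_k$, up to a total rounding error of at most $1$. ∎

**Theorem 3.1 (General-sum games).** *Let a finite-horizon game satisfy Assumptions 1 and 2, with rewards and transitions listed for every step. A $(16\sqrt{\nu H}+7)$-NE can be computed in polynomial time.*

**Proof.** Set $\ell_{k,H+1}=u_{k,H+1}=0$. Obtain $\ell_{k,h}$ by rounding $T_{k,h}\ell_{k,h+1}$ down to multiples of $1/H$, and $u_{k,h}$ by rounding $T_{k,h}u_{k,h+1}$ up. Since $T_{k,h}$ is nonexpansive, the gap is at most $2$. Apply Lemma 3.3 with $N=H$, and then Lemma 3.2. ∎

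### 3.3 Infinite-horizon games

When the security actions are stationary, the deficit can be made independent of the horizon.

**Lemma 3.4 (Stationary balancing).** *Suppose that the security actions, and the luck functions on the product of their supports, depend only on the state and have polynomial bit length. Then one can compute in polynomial time a finite-automaton schedule under which every player's luck over any interval has absolute value at most $16nS$.*

**Proof.** Fix a state. We first find $m\le n+1$ joint actions $a^1,\dots,a^m$ in the product of the supports, and a probability vector $\mu$, such that $\sum_i\mu_i\xi(a^i)=0$ in $\mathbb R^n$.

To do so, fix the players' actions one at a time. Maintain a distribution on at most $n+1$ partial profiles whose conditional means of $\xi$ under $\prod_k\sigma_k$ average to zero. Extend each partial profile by every action in the next player's support. The $n+1$ linear equations on the weights still have a nonnegative solution. A basic solution has at most $n+1$ nonzero entries and polynomial bit length.

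Next, keep a credit vector $z\in\mathbb Q^m$ for the state, initially zero. At each visit, add $\mu$ to $z$, play an $a^i$ with the largest $z_i$, and subtract $1$ from $z_i$. Between visits the credits sum to zero. Each exceeds $-1$, because the chosen credit is positive before the subtraction. Thus $\|z\|_1\le2n$, and $z$ needs only polynomially many bits.

Over any interval, the luck collected at this state is
$$\sum_i(z_i^{\rm start}-z_i^{\rm end})\,\xi_k(a^i),$$
which has absolute value at most $16n$. Sum over the states. ∎

**Theorem 3.2 (Discounted games).** *For discounted games satisfying Assumptions 1 and 2, a horizon-free algorithm computes a $\delta$-NE with*
$$\delta=\min\{16nS+6,\ 77\sqrt{\nu H}\}.$$

**Proof.** For each $k$, compute $v_k$ within $(1-\gamma)/2$ of the fixed point of $v\mapsto T_k(\gamma v)$. Then $\|T_k(\gamma v_k)-v_k\|\le1-\gamma$. Hence $\ell_k=v_k-1$ and $u_k=v_k+1$ are stationary certificates with gap $2$.

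Let $X_m$ be the sum of $\xi_{k,h}$ over the $m$ steps starting at $\tau$. Summation by parts gives
$$\sum_{h\ge\tau}\gamma^{h-\tau}\xi_{k,h}=\sum_{m\ge1}(1-\gamma)\gamma^{m-1}X_m.$$
This is an average of the $X_m$, in which $m$ has mean $H$. The schedule of Lemma 3.4 therefore has deficit at most $16nS$.

Alternatively, restart the schedule of Lemma 3.3 every $N=\lceil H\rceil$ steps. An interval of length $m$ meets at most $m/N+2$ blocks, so the deficit is at most
$$3(16\sqrt{\nu N}+1)\le68\sqrt{\nu H}+3.$$
Use the better of the two schedules in Lemma 3.2. ∎

### 3.4 Finite horizons given in binary

When $H$ is written in binary, we cannot list certificates for every step. We give a formula for them instead. The intuition is to replace the deadline by a sequence of phases of geometrically distributed length, and to penalize disagreement between the phase count and the true time.

**Theorem 3.3.** *Let a time-homogeneous game satisfy Assumptions 1 and 2, with finite horizon $H\ge10^4\nu/\epsilon^2$. A horizon-free algorithm computes an $\epsilon H$-NE.*

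**Proof.** Fix $k$ and write $T=T_k$. Put
$$B=\lfloor\epsilon^2H/128\rfloor,\qquad \lambda=1/B,\qquad K=\lceil H/B\rceil=O(\epsilon^{-2}),\qquad\theta=\epsilon H/8.$$
Let $v^0=0$, and for $1\le j\le K$ let $v^j$ be the solution of
$$v^j=T\big((1-\lambda)v^j+\lambda v^{j-1}\big).\tag{4}$$
Since $\|Tw\|\le1+\|w\|$, induction gives $\|v^j\|\le jB$.

We index certificates by the number $R\in\{0,\dots,H\}$ of remaining steps. Define
$$\varphi_R(0)=R,\qquad\varphi_R(j)=\frac{(jB-R)^2+RB}{2\theta}+\frac\theta2\quad(j\ge1),$$
$$\ell^R=\max_{0\le j\le K}\big(v^j-\varphi_R(j)\big),\qquad u^R=\min_{0\le j\le K}\big(v^j+\varphi_R(j)\big).$$

*Terminal condition.* We have $\varphi_0(j)\ge jB\ge\|v^j\|$, so $\ell^0\le0\le u^0$.

*One step.* Let $R,j\ge1$. Let $J$ equal $j-1$ with probability $\lambda$, and $j$ otherwise. Then $JB-(R-1)$ has mean $jB-R$ and variance $B-1$. Moreover, $\varphi_{R-1}(0)$ is at most the quadratic formula evaluated at $j=0$. Therefore
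$$\mathbb E\,\varphi_{R-1}(J)\le\varphi_R(j).$$
A maximum dominates an average, so
$$\ell^{R-1}\ge(1-\lambda)v^j+\lambda v^{j-1}-\varphi_R(j).$$
Applying $T$ and using (4) gives $T\ell^{R-1}\ge v^j-\varphi_R(j)$.

For $j=0$, we have $T\ell^{R-1}\ge T0-(R-1)\ge-R$. Taking the maximum over $j$ yields $T\ell^{R-1}\ge\ell^R$. Symmetrically, $Tu^{R-1}\le u^R$.

*Gap.* Choosing $j=\lceil R/B\rceil$ gives
$$u^R-\ell^R\le2\varphi_R(j)\le\frac{2HB}{\theta}+\theta\le\frac{\epsilon H}4.$$

*Precision.* The solution of (4) is a nonexpansive function of $v^{j-1}$. So $K$ calls to $\mathrm{SEC}$, each with accuracy $\rho/K$, give every $v^j$ within $\rho=1/(2H+2)$.

Form $\ell^R$ from these approximations and subtract $(2R+1)\rho$. The result lies between $\ell^R-(2R+2)\rho$ and $\ell^R-2R\rho$, so it is still a lower certificate. Treat $u^R$ symmetrically. The gap grows by at most $2$.

The automaton stores $R$ and evaluates the certificates when it needs them. By Lemmas 3.2 and 3.3, its error is at most
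$$\epsilon H/4+16\sqrt{\nu H}+7\le\epsilon H.\qquad∎$$

The zero-sum assumption is now needed only for short horizons, where unrolling is affordable.

**Corollary 3.1 (Zero-sum games, every horizon).** *For time-homogeneous zero-sum games satisfying Assumptions 1 and 2, a horizon-free algorithm computes an $\epsilon H$-NE for every $\epsilon$ and every finite horizon or discount factor.*

**Proof.** If $H\ge10^4\nu/\epsilon^2$, use Theorem 3.2 or 3.3.

Otherwise use backward induction, as in Kalogiannis and Panageas (2023). Run it for $N=H$ steps, or for $N=\lceil H\ln(4/\epsilon)\rceil$ steps in the discounted case, with arbitrary play afterwards.

At each stage, only the controller's continuation term affects incentives. Charging it to an extra player with one action gives a zero-sum polymatrix game. An exact equilibrium of such a game can be found by linear programming (Cai et al., 2016).

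Round the values within $\epsilon/(4N)$ after each step. Rounding adds at most $\epsilon/2$ to any player's gain, and truncation adds at most $2\gamma^NH\le\epsilon H/2$. ∎

### 3.5 One equilibrium for all horizons

**Theorem 3.4.** *For time-homogeneous games satisfying Assumptions 1 and 2, a horizon-free algorithm computes one finite automaton that is a $C$-NE for every finite horizon, where $C$ depends on the game but not on the horizon. In particular, it is an exact Nash equilibrium for the payoffs $\liminf_{H\to\infty}\frac1H\mathbb E\sum_{h\le H}r_k(s_h,a_h)$.*

**Proof.** Fix $k$ and write $T=T_k$. We first compute an invariant half-line, that is, vectors $f,g$ with
$$T(f+tg)=f+(t+1)g\quad\text{for all large }t.\tag{5}$$

In (1) and (2), $w$ appears only in the right-hand sides. Choosing an optimal basis at each state therefore covers $\mathbb R^S$ by finitely many polyhedra, on each of which $Tw=d+Mw$. The polyhedra, $d$ and $M$ have descriptions of polynomial bit length. The matrix $M$ is stochastic, because the dual multipliers of the constraints containing $w$ form a probability vector.

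For $\alpha>0$, let $w_\alpha$ be the unique solution of $Tw=(1+\alpha)w$. It satisfies $\|w_\alpha\|\le1/\alpha$. A polyhedron contains $w_\alpha$ exactly when it contains $((1+\alpha)I-M)^{-1}d$, and the two vectors then coincide.

By Cramer's rule, this membership is a system of sign conditions on integer polynomials in $\alpha$ of polynomial degree and bit length. The positive roots of such polynomials exceed some $\alpha_0=2^{-\mathrm{poly}(L)}$. So one polyhedron works for all $\alpha\le\alpha_0$. Expanding the resulting rational function, and decreasing $\alpha_0$ if necessary, gives
$$\|w_\alpha-g/\alpha-f\|\le2^{\mathrm{poly}(L)}\alpha,$$
where $f$ and $g$ are rational vectors of polynomial bit length.

Now $w_\alpha=\beta v$, where $\beta=1/(1+\alpha)$ and $v=T(\beta v)$. One call to $\mathrm{SEC}$ with $\alpha=\rho=2^{-\mathrm{poly}(L)}$ small enough therefore recovers $g$, and then $f$, by continued fractions.

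Substituting $t=1/\alpha$ shows that the difference between the two sides of (5) tends to zero as $t\to\infty$. This difference is eventually affine in $t$, so (5) holds.

At state $s$, let $\mathcal A^*$ be the set of the controller's actions that maximize $P(s,\cdot)\cdot g$ if $c=k$, and that minimize it if $c\neq k$. Consider the zero-sum stage game for $w=f+tg$. For large $t$, the controller's other actions are strictly dominated, and the term $tP\cdot g$ is constant on $\mathcal A^*$.

Solve the stage game restricted to $\mathcal A^*$ with $w=f$. There is then a $t_0$ such that, for every $t\ge t_0$, equation (5) holds and the resulting $\sigma_k$ and $y_{-k}$ are optimal for $w=f+tg$. On the support of $\sigma_k$, the luck $\xi_k$ does not depend on $t$.

Use these actions with the schedule of Lemma 3.4. The resulting trigger profile does not depend on the horizon. For any $H$, the vectors
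$$f+(t_0+H+1-h)g\ \mp\ \|f+t_0g\|$$
are lower and upper certificates for player $k$, and their gap does not depend on $H$. Lemma 3.2 gives the first claim. Dividing by $H$ gives the second. ∎

### 3.6 What cannot be improved

The following simple reductions explain the form of our results. They use two known theorems:

- Finding a $(1/m)$-NE of an $m\times m$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009).
- For some constant $\delta_0>0$, finding a $\delta_0$-NE of a polymatrix game with payoffs in $[0,1]$ is PPAD-hard (Rubinstein, 2015).

**Proposition 3.1.** *The following problems are PPAD-hard.*

*(a) For any $H\ge2$, finding an $H/(4m)$-NE of a three-player zero-sum polymatrix Markov game with at most $m$ actions per player, if one state may have two controllers.*

*(b) For any polynomially bounded $H$, finding a Markov $H/(2m)$-NE of a two-player game with one state and $m$ actions per player.*

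*(c) For any horizon or discount factor, finding a $\delta_0$-NE under Assumptions 1 and 2.*

**Proof.** (a) Take a bimatrix game $(U_1,U_2)$. The initial state pays nothing. From it, the joint action $a$ leads to an absorbing state $(i,j)\in\{0,1\}^2$, where $i$ and $j$ are independent bits with means $U_1(a)$ and $U_2(a)$. There a third player pays $i/2$ to player 1 and $j/2$ to player 2 at every step. Values are $(H-1)/2$ times the bimatrix payoffs, so the first moves form a $(1/m)$-NE.

(b) Repeat a bimatrix game. Against a Markov policy, a player's best gain is the sum of her one-step regrets. At some step the two regrets therefore sum to at most $1/m$.

(c) Play a polymatrix game once, and then move to an absorbing state with zero rewards. ∎

## 4 Conclusion and open problems

In polymatrix Markov games with switching control and observed actions, the zero-sum assumption is needed for per-step accuracy only at short horizons. At long horizons, approximate Nash equilibria of general-sum games can be built from the players' security values. For time-homogeneous zero-sum games, the two regimes together reduce the problem to two-player zero-sum games at every horizon.

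**Open problems.**

- For zero-sum games, is there a horizon-free algorithm with *total* error $\epsilon$? Theorem 3.2 gives $O(nS)$.
- With step-dependent data, what is the smallest total error achievable in polynomial time for general-sum games? Unless PPAD is easy, it lies between a constant and $O(\sqrt{H\log n})$.
- Can the threats be made credible, or be implemented when players observe only their neighbors?

## A Missing statements and proofs

We prove Proposition 2.1. Let $F(v)=T_k(\beta v+b)$, and let $v^*$ be its fixed point. The map $F$ is monotone, satisfies $F(v+t)=F(v)+\beta t$, and can be evaluated exactly using (1) and (2).

### A.1 Proof of Proposition 2.1(i)

Fix $\rho>0$. For $y\in\mathbb R^S$, a sign $\iota\in\{+,-\}$ and a width $w>0$, define
$$E^\iota(y)=\max_s\ \iota\,(v^*_s-y_s),\qquad U^\iota(y,w)=\{s:\ \iota\,(v^*_s-y_s)\ge E^\iota(y)-w\}.$$
Thus $U^\iota(y,w)$ is the set of states whose error in direction $\iota$ is nearly the largest.

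The procedure $\mathrm{Label}(y,w,m^+,m^-)$ takes two positive weight vectors and assigns a sign to each state. We call it *$\iota$-valid* if
$$E^\iota(y)\ge\rho+6w\qquad\text{and}\qquad m^\iota\big(U^\iota(y,12w)\big)\le1.$$

There are two base cases.

- If $w<(1-\beta)\rho$, label $s$ with $+$ exactly when $F_s(y)>y_s$.
- Otherwise, if $m^+_sm^-_s>1$ for all $s$, label $s$ with $+$ exactly when $m_s^+\le1$.

In all other cases, put $\eta=w/24$ and $z=y$, and proceed as follows.

1. Call $\mathrm{Label}(z,\eta,m^+,\frac54m^-)$. Decrease by $\eta$ every $z_s$ that is labeled $-$ and exceeds $y_s-3w$. Repeat until nothing changes, and call the result $z^1$.
2. Starting from $z^1$, call $\mathrm{Label}(z,\eta,\frac54m^+,m^-)$. Increase by $\eta$ every $z_s$ that is labeled $+$ and is below $y_s+3w$. Repeat until nothing changes, and call the result $z^2$.
3. Call $\mathrm{Label}(z^2,w/2,m^+,m^-)$. Set $\tilde m^\iota_s=m^\iota_s/2$ if $s$ is labeled $\iota$, and $\tilde m^\iota_s=3m^\iota_s$ otherwise.
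4. Call $\mathrm{Label}(y,w,\tilde m^+,\tilde m^-)$.
5. Label $s$ with $-$ if $z^1_s<y_s-w$. Otherwise label it $+$ if $z_s^2>y_s+w$. Otherwise use its label from step 4.

**Lemma A.1.** *An $\iota$-valid call labels every state of $U^\iota(y,w)$ with $\iota$.*

**Proof.** We use induction on the recursion, which is finite by the count given after this proof.

In the first base case, $y\ge v^*-E^+(y)$ implies $F(y)\ge v^*-\beta E^+(y)$. For a $+$-valid call and $s\in U^+(y,w)$, this gives
$$F_s(y)-y_s\ge(1-\beta)E^+(y)-w>0.$$
The other sign is symmetric. In the second base case, a state of $U^\iota(y,w)$ has $m^\iota_s\le1$, so its other weight exceeds $1$ and its label is $\iota$.

Now suppose a recursive call is $\iota$-valid. Every $z$ satisfies $\|z-y\|\le3w$. Hence $E^\iota(z)\ge\rho+3w$ and $U^\iota(z,6w)\subseteq U^\iota(y,12w)$. This has two consequences.

(A) Every call at $z$ with width at most $w/2$ and unchanged $m^\iota$ is $\iota$-valid.

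(B) If $m^\iota(U^\iota(z^2,w/2))>4/5$, then the call in step 4 is $\iota$-valid. Indeed, by (A), step 3 labels this set with $\iota$. The rest of $U^\iota(y,12w)$ has weight below $1/5$. So
$$\tilde m^\iota\big(U^\iota(y,12w)\big)\le\tfrac12+\tfrac52\cdot\tfrac15=1.$$

*The case $\iota=+$.* Let $s\in U^+(y,w)$. By (A), step 1 never lowers a coordinate in $U^+(z,\eta)$, so $E^+(z^1)=E^+(y)$. Thus $z^1_s\ge y_s-w$, and the first rule of step 5 does not apply to $s$.

If $m^+(U^+(z^2,w/2))>4/5$, then (B) shows that $s$ is labeled $+$.

Otherwise the last call of step 2 is $+$-valid, since $12\eta=w/2$. A state attaining $E^+(z^2)$ was labeled $+$ in that call and did not move, so it is at its upper limit. Hence $E^+(z^2)\le E^+(y)-3w$. This forces $z_s^2\ge y_s+2w$, so $s$ is labeled $+$.

*The case $\iota=-$.* Let $s\in U^-(y,w)$. If $m^-(U^-(z^1,w/2))\le4/5$, the last call of step 1 is $-$-valid. The argument just given shows that $z_s^1\le y_s-2w$, so $s$ is labeled $-$.

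Suppose instead that this weight exceeds $4/5$. By (A), step 2 never raises a coordinate in $U^-(z,\eta)$. Therefore
$$E^-(z^2)=E^-(z^1)\le E^-(y).$$
It follows that $z_s^2\le y_s+w$, so the second rule of step 5 does not apply to $s$. Since $z^2\ge z^1$, we also have $U^-(z^2,w/2)\supseteq U^-(z^1,w/2)$. By (B), $s$ is labeled $-$. ∎

**Counting calls.** Start with all weights equal to $1/S$. Each recursive call makes one call with the same weights and half the width. It makes $O(S)$ other calls, since each coordinate moves at most $72$ times in step 1 and $144$ times in step 2. In these other calls the width does not grow, and every product $m^+_sm_s^-$ grows by a factor of at least $5/4$.

A branch of the recursion therefore contains $O(\log 2S)$ calls of the second kind. It contains at most
$$N=2+\max\{0,\lceil\log_2(w/((1-\beta)\rho))\rceil\}$$
calls of the first kind. The total number of calls is $(SN)^{O(\log 2S)}$.

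**Finding the fixed point.** Start from $y=0$ and $D=(1+\|b\|)/(1-\beta)$, so that $\|v^*-y\|\le D$. While $D>2\rho$, call $\mathrm{Label}$ with $w=D/16$ and all weights $1/S$. Then move each $y_s$ by $w/2$ in the direction of its label.

If the call is $\iota$-valid, Lemma A.1 shows that the new $E^\iota$ is at most $D-w/2$. If it is not, then $E^\iota(y)<\rho+6w\le7D/8$, and the same bound holds. So we may replace $D$ by $31D/32$.

After $O(\log(D/\rho))$ rounds, with $D$ at its initial value, the error is at most $2\rho$. We run the method with half the requested accuracy. All numbers have polynomial bit length. Under Definition 2.2, both $N$ and the number of rounds are $\mathrm{poly}(L)$, which proves (i). ∎

### A.2 Proof of Proposition 2.1(ii)

This is the classical linear program for single-controller games (Parthasarathy and Raghavan, 1981). By monotonicity, $v\ge F(v)$ implies $v\ge v^*$, and $v\le F(v)$ implies $v\le v^*$.

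If $k$ is the controller, (1) expresses $v\ge F(v)$ by linear constraints in $v$ and auxiliary variables. Minimizing $\sum_sv_s$ gives $v^*$. Otherwise, (2) expresses $v\le F(v)$ by linear constraints, and maximizing $\sum_sv_s$ gives $v^*$. ∎

### A.3 Proof of Proposition 2.1(iii)

The map $F$ is the Shapley operator of a two-player zero-sum game, but the minimizer has exponentially many actions. We compress them with a standard hide-and-seek penalty.

At state $s$, let $J=[n]\setminus\{k,c\}$ and $m=|J|$. If $m=0$, no compression is needed. Otherwise, the maximizer chooses $a_k$ and an index $i\in J$. The minimizer chooses $j\in J$, an action $a_j$, and also $a_c$ if $c\ne k$. The transition is $P(s,a_c)$, the discount factor is $\beta$, and the reward is
$$\mathbf 1[c\ne k]\,r_{kc}(a_k,a_c)+P(s,a_c)\cdot b+m\,r_{kj}(a_k,a_j)+2m^2\big(\mathbf 1[i=j]-1/m\big).$$

By choosing $j$ uniformly, the minimizer can reproduce any $y_{-k}$.

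Conversely, suppose $j$ has distribution $q$, and put $t=\max_jq_j-1/m$. Let $y_j$ be the conditional distribution of $a_j$, chosen arbitrarily if $q_j=0$. Since $\sum_j|q_j-1/m|\le2mt$, the expectation of the third term is within $2m^2t$ of $\sum_{j\in J}r_{kj}(a_k,y_j)$. The maximizer recovers $2m^2t$ from the last term by choosing the most likely index. So a nonuniform $q$ does not help the minimizer.

This switching-control game has polynomial size and Shapley operator $F$, so its value vector is $v^*$. ∎
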